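\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tmu}{\widetilde{\mu}_1}
\newcommand{\hmu}{\widehat{\mu}_1}
\newcommand{\hw}{\widehat{w}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Precise Asymptotics of\\ Noise Injection During Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a Gaussian equivalence hypothesis, Dhifallah and Lu computed the limiting training and generalization errors of a random feature model trained on noisy copies of its inputs. Their proof uses a multivariate convex Gaussian min-max theorem. We give an elementary proof under the same hypothesis. Each term of the loss is exchanged, one at a time, for a fixed multiple of its mean, and Gronwall's inequality shows that the optimal cost barely moves. The four-dimensional min-max problem in their theorem is the Lagrangian of the two equations that determine these multiples. The weighted ridge penalty that arises for many noisy copies follows by continuity. We also show that one degenerate case must be excluded from the original formula for the generalization error.
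\end{abstract}

\section{Introduction}
Adding noise to the training inputs is a classical way to regularize a learning problem \cite{bishop}. Dhifallah and Lu \cite{DL} determined its exact effect on the random feature model in high dimensions. This paper gives a short and self-contained proof of their main result, \cite[Theorem 1]{DL}.

We begin with the model. The data are $n$ pairs $(y_i,a_i)\in\R\times\R^p$ with $y_i=\varphi(a_i^\top\xi)$, where $\xi$ is a teacher vector and the function $\varphi$ may be random. The student computes $w^\top\sigma(F^\top a)$. The feature matrix $F\in\R^{p\times k}$ and the activation $\sigma$ stay fixed, and only $w\in\R^k$ is learned.

\subsection{Learning Formulation}
Each input is replaced by $\ell$ noisy copies $a_i+\Delta z_{ij}$, where $\Delta\ge0$. For $\lambda>0$, the \emph{noisy formulation} is
\begin{equation}\label{noisy}
\min_{w\in\R^k}\ \frac1{2n\ell}\sum_{i=1}^n\sum_{j=1}^\ell\big(y_i-w^\top\sigma(F^\top[a_i+\Delta z_{ij}])\big)^2+\frac\lambda2\norm w^2 .
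\end{equation}

\subsection{Performance Measure}
Let $w$ solve \eqref{noisy}. The \emph{training error} $\mathcal E_{\rm train}$ is the first term of \eqref{noisy}. Given an output function $\widehat\varphi$, the \emph{generalization error} is
\[
\mathcal E_{\rm test}=4^{-\upsilon}\,\E\big[\big(\varphi(a^\top\xi)-\widehat\varphi(w^\top\sigma(F^\top a))\big)^2\big].
\]
The average is over a fresh input $a$ and any randomness in $\varphi$ and $\widehat\varphi$. The exponent $\upsilon$ is $0$ in regression and $1$ in classification.

\subsection{Contributions}
\begin{itemize}
\item[(C.1)] We prove \cite[Theorem 1]{DL} from one replacement lemma (Lemma \ref{swap}). Its proof uses the Sherman--Morrison formula, a truncation and Gronwall's inequality. No Gaussian comparison inequality, minimax theorem or spectral limit theorem is used. Beyond textbook facts, we quote only a crude bound on extreme singular values, stated in Section \ref{app1}. We need only two moments of the labels and no bound on $\norm F$.
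\item[(C.2)] We identify the variables of the scalar problem in \cite{DL}. The ratios $t_r/\tau_r$ are the weights in the replacement, and the numbers $t_r^2/\ell$ are Lagrange multipliers. All the remaining constants in the theorem come from one gradient. The regularization result \cite[Theorem 2]{DL} then takes a paragraph.
\item[(C.3)] We correct the statement in one case. If the activation has mean exactly zero on noisy inputs but not on clean inputs, the formula for the generalization error can fail (Section \ref{app2}).
\end{itemize}

\subsection{Related Work}
The proof in \cite{DL} extends the convex Gaussian min-max theorem (CGMT) \cite{TOH} to several Gaussian matrices. It then uses eight lemmas on compactness, convexity and consistency to pass through a chain of auxiliary problems. More general forms of the CGMT appear in \cite{ABGVH} and, for dependent data and data augmentation, in \cite{MHA}. They address the comparison step, after which an auxiliary problem must still be analyzed. From the proof in \cite{DL} we keep the rotation of the $\ell$ copies and the final continuity argument.

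A second approach to ridge regression uses deterministic equivalents of resolvents \cite{HLNV,LC,Chouard,Louart}. It typically establishes concentration, derives an approximate self-consistent equation by leaving one sample out, proves that this equation is stable, and then treats products of two resolvents. Morisset, Durmus and Hardy \cite{MDH} develop such equivalents for general augmentation schemes. They obtain rates for the mean squared error, with Lipschitz features and with the loss averaged over the augmentation, which corresponds to $\ell=\infty$.

The conclusion of Lemma \ref{swap} is a deterministic equivalent of this familiar kind, and we do not claim it as new. Our proof obtains concentration and identifies the limit in a single recursion. It combines Lindeberg's replacement method (see \cite{Chatterjee}) with two older ideas. One is to add rank-one terms successively, as Mar\v cenko and Pastur did \cite{MP}. The other is to move the deterministic part of the matrix so that the resolvent is nearly a martingale, as in the random characteristics of von Soosten and Warzel \cite{vSW}; the barrier method \cite{BSS} is similar in spirit. Yaskov \cite{Yaskov} gave a short proof of the Mar\v cenko--Pastur law that likewise needs only a weak law for quadratic forms. Recovering statistics of a minimizer by perturbing the cost is standard, and is used for random features in \cite{HL}.

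\subsection{Organization}
Sections \ref{sec:gec} and \ref{sec:ass} give the hypotheses, and Section \ref{sec:res} states the theorems. The proofs are in Section \ref{sec:pf}, followed by concluding remarks in Section \ref{sec:con}. Section \ref{sec:app} contains a routine lower bound and the counterexample.

\section{Gaussian Equivalence Conjecture}\label{sec:gec}
Let $Z,Z_1,Z_2$ be independent standard Gaussian variables and put $\sigma_j=\sigma(Z+\Delta Z_j)$. Define
\begin{gather*}
\mu_0=\E\sigma_1,\qquad \tmu=\E[Z\sigma_1],\qquad \hmu=\E[Z_1\sigma_1],\\
\mu_2^2=\E[\sigma_1\sigma_2]-\mu_0^2-\tmu^2,\qquad
\mu_3^2=\E\sigma_1^2-\E[\sigma_1\sigma_2]-\hmu^2 .
\end{gather*}
We have $\hmu=\Delta\tmu$, because $Z_1-\Delta Z$ is independent of $Z+\Delta Z_1$. Write $\mu_{0s},\mu_{1s},\mu_{2s}$ for the values of $\mu_0,\tmu,\mu_2$ at $\Delta=0$.

The \emph{Gaussian formulation} is \eqref{noisy} with the feature vectors replaced by
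\[
\mu_0\one+\tmu F^\top a_i+\mu_2b_i+\hmu F^\top z_{ij}+\mu_3p_{ij}.
\]
Here $\one\in\R^k$ is the all-ones vector, and $b_i,p_{ij}$ are new independent standard Gaussian vectors. From now on, $\hw$ denotes its minimizer and $\mathcal E^G_{\rm train}$ its training error. With fresh standard Gaussian vectors $a$ and $b$, set
\begin{equation}\label{gtest}
\mathcal E^G_{\rm test}=4^{-\upsilon}\,\E_{a,b}\Big[\Big(\varphi(a^\top\xi)-\widehat\varphi\big(\hw^\top[\mu_{0s}\one+\mu_{1s}F^\top a+\mu_{2s}b]\big)\Big)^2\Big],
\end{equation}
averaging also over $\varphi$ and $\widehat\varphi$. The \emph{correlated Gaussian equivalence conjecture} (cGEC) of \cite{DL} asserts that the two formulations perform alike:
\[
\mathcal E_{\rm train}-\mathcal E^G_{\rm train}\to0,\qquad \mathcal E_{\rm test}-\mathcal E^G_{\rm test}\to0\qquad\text{in probability}.
\]
It is a hypothesis of \cite[Theorem 1]{DL}, whose proof uses it in this form, and it is a hypothesis here too. Our results on the Gaussian formulation do not depend on it.

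\section{Technical Assumptions}\label{sec:ass}
We work under the assumptions of \cite{DL}.

\begin{assumption}[Gaussian Vectors]
The vectors $a_i$ and $z_{ij}$ are standard Gaussian, and $\norm\xi=1$. These vectors and $F$ are mutually independent.
\end{assumption}

\begin{assumption}[Asymptotic Limit]
The number $\ell$ is fixed. As $p\to\infty$, we have $k/n\to\eta\in(0,\infty)$ and $k/p\to\delta\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Generative Model]\label{a:gen}
Any randomness in $\varphi$ and $\widehat\varphi$ is drawn independently at each use.
(a) Both functions are continuous almost everywhere, $\E\varphi(Z)^2<\infty$ and $\E[Z\varphi(Z)]\neq0$.
(b) For every compact interval $J$, the variables $|\widehat\varphi(s+s'Z)|^2$, $s,s'\in J$, have a common square-integrable upper bound.
\end{assumption}

\begin{assumption}[Activation Function]\label{a:act}
The moments in Section \ref{sec:gec} are finite, and $\mu_{1s}\ne0$.
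\end{assumption}

\begin{assumption}[Feature Matrix]\label{a:F}
(a) In the singular value decomposition $F=USV$, the factor $U$ is Haar distributed given $(S,V)$.
(b) The empirical spectral law of $M=F^\top F$ converges weakly, in probability, to a law $\mathbb P_\kappa$ on $[0,\zeta_{\max}]$.
(c) $\E_\kappa[\kappa]>0$.
(d) $\norm{F\one}/k\to0$ in probability.
\end{assumption}

Part (d) is all that we need from the regularity conditions that \cite[Section II]{DL} adopts from \cite{Goldt}. Those require unit columns with inner products $O(p^{-1/2})$, which gives $\norm{F\one}^2=O(k^{3/2})$. Part (d) also holds whenever $\norm F$ is bounded.

\section{Precise Analysis of the Noisy Formulation}\label{sec:res}
\subsection{Precise Asymptotic Analysis}
We first recall the scalar problem of \cite{DL} in compact notation. With $y=\varphi(Z)$, let $\gamma_1=\E y^2$, $\gamma_2=\E[yZ]$ and $\gamma_3=\E y$. Let $\vartheta^\star=\gamma_3/\mu_0$ if $\mu_0\neq0$, and $\vartheta^\star=0$ otherwise. Put
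\[
c_2(\kappa)=\frac{\hmu^2\kappa+\mu_3^2}{\ell},\qquad c_1(\kappa)=\tmu^2\kappa+\mu_2^2+c_2(\kappa),\qquad \rho_1=1,\qquad\rho_2=\ell-1 .
\]
Sums over $r$ run over $\{1,2\}$. For $t_r\ge0$ and $\tau_r>0$, define
\begin{gather*}
\omega_r=\frac{t_r}{\tau_r},\qquad g(\kappa)=\lambda+\sum_r\rho_r\omega_rc_r(\kappa),\qquad \chi=\delta\,\E_\kappa\Big[\frac\kappa g\Big],\qquad T_1=\sqrt{\delta\,\E_\kappa[\kappa]},\\
T_2=\frac{\chi}{T_1^2(1-\omega_1\tmu^2\chi)},\qquad
T_3=\sum_r\frac{t_r^2}\ell\,\E_\kappa\Big[\frac{c_r}g\Big],\qquad
q=\frac{\gamma_2t_1\tmu T_1T_2}{\tau_1+t_1\tmu^2T_1^2T_2}.
\end{gather*}
The scalar problem is
\begin{equation}\label{scalar}
C^\star=\inf_{\tau_1,\tau_2>0}\ \max_{t_1,t_2\ge0}\ \Psi(t,\tau),
\end{equation}
where
\[
\Psi=\frac{\omega_1}2\Big(\gamma_1-2\tmu T_1q\gamma_2+\tmu^2T_1^2q^2+(\mu_0\vartheta^\star)^2-2\mu_0\vartheta^\star\gamma_3\Big)+\sum_r\frac{t_r\tau_r-t_r^2}{2\ell}+\frac{q^2}{2T_2}-\frac{\eta T_3}2 .
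\]
If $\rho_2c_2\equiv0$, as for $\ell=1$ or $\Delta=0$, the infimum over $\tau_2$ is not attained. In that case $\omega_2$ affects no formula, and the terms containing $t_2$ vanish at $t_2=0$ and sum to at most $\tau_2^2/(8\ell)$. We then set $t_2=0$ and delete the index $r=2$ throughout, which leaves $C^\star$ unchanged.

Evaluate the quantities above at the solution $(t^\star,\tau^\star)$, and write $q^\star$ for $q$. Let
\[
h(\lambda)=-(q^\star)^2(\lambda-1/T_2)-\eta T_3,\qquad r^\star=(q^\star)^2+h'(\lambda),
\]
where $q^\star,t^\star,\tau^\star$ are held fixed in the derivative. With $\bar\omega=(\omega_1+\rho_2\omega_2)/\ell$, put $V_1=\omega_1\tmu^2$, $V_2=\omega_1\mu_2^2$, $V_3=\bar\omega\hmu^2$, $V_4=\bar\omega\mu_3^2$ and
\[
\beta^\star=\frac{(V_1T_1^2-V_2-V_4-\lambda+1/T_2)(q^\star)^2+\eta T_3-(V_2+V_4+\lambda)h'(\lambda)}{V_1+V_3}.
\]
Since $\hmu=\Delta\tmu$, this expression is defined only when $\tmu\ne0$.

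\begin{theorem}[{Noisy Formulation; \cite[Theorem 1]{DL}}]\label{main}
Let Assumptions 1--5 and the cGEC hold. Then \eqref{scalar} has a unique solution, and the following limits hold in probability as $p\to\infty$.
\begin{itemize}
\item[(a)] $\mathcal E_{\rm train}\to C^\star-\frac\lambda2r^\star$.
\item[(b)] Whenever $\beta^\star$ is defined, and outside the case $\mu_0=0\ne\mu_{0s}$,
\[
\mathcal E_{\rm test}\to4^{-\upsilon}\,\E\big[(\varphi(g_1)-\widehat\varphi(g_2))^2\big],
\]
where
\[
\begin{bmatrix}g_1\\g_2\end{bmatrix}\sim\mathcal N\left(\begin{bmatrix}0\\ \mu_{0s}\vartheta^\star\end{bmatrix},\begin{bmatrix}1&\mu_{1s}T_1q^\star\\ \mu_{1s}T_1q^\star&\mu_{1s}^2\beta^\star+\mu_{2s}^2r^\star\end{bmatrix}\right).
\]
\end{itemize}
\end{theorem}

The case $\mu_0=0\ne\mu_{0s}$ is not excluded in \cite{DL}. Our proof gives part (a) and the stated covariance in that case as well. The stated mean, however, can be wrong, as Section \ref{app2} shows.

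\subsection{Noise Regularization Effects}
Let $R=\hmu^2M+\mu_3^2I$. Let $\widehat\sigma$ satisfy $\E\widehat\sigma(Z)=\mu_0$, $\E[Z\widehat\sigma(Z)]=\tmu$ and $\E\widehat\sigma(Z)^2=\E[\sigma_1\sigma_2]$. The \emph{limiting formulation} is
\begin{equation}\label{limiting}
\min_w\ \frac1{2n}\sum_{i=1}^n\big(y_i-w^\top\widehat\sigma(F^\top a_i)\big)^2+\frac12w^\top Rw+\frac\lambda2\norm w^2 .
\end{equation}
As in the formulas of \cite[Lemma 1]{DL}, its training error $\widehat{\mathcal E}_{\rm train}$ includes the term in $R$, and its generalization error $\widehat{\mathcal E}_{\rm test}$ uses the original activation $\sigma$. As there, Gaussian equivalence is assumed for \eqref{limiting} too. The equivalent features are $\mu_0\one+\tmu F^\top a_i+\mu_2b_i$.

\begin{theorem}[{Regularization; \cite[Theorem 2]{DL}}]\label{reg}
Under the hypotheses of the corresponding parts of Theorem \ref{main}, the differences $\mathcal E_{\rm train}-\widehat{\mathcal E}_{\rm train}$ and $\mathcal E_{\rm test}-\widehat{\mathcal E}_{\rm test}$ tend to zero in probability when first $p\to\infty$ and then $\ell\to\infty$.
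\end{theorem}

\section{Technical Details: Analysis of the Noisy Formulation}\label{sec:pf}
We prove the replacement lemma and then apply it to the Gaussian formulation. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

\subsection{Replacing Samples by Their Means}
For each $n$, let $v_i=\zeta_i+e_i\in\R^d$, $1\le i\le N$, where $d,N=O(n)$, the pairs $(\zeta_i,e_i)$ are independent, and $\zeta_i\sim\mathcal N(0,\Sigma_i)$. The vector $e_i$ may depend on $\zeta_i$. Put $A_i=\E[v_iv_i^\top]$. Given a deterministic symmetric matrix $P$ and deterministic weights $\alpha_i\in[0,1]$, define
\[
H_m=P+\frac1n\sum_{i\le m}v_iv_i^\top+\frac1n\sum_{i>m}\alpha_iA_i,\qquad0\le m\le N .
\]

\begin{lemma}[Replacement]\label{swap}
Suppose that, for some deterministic matrices $D\succ0$:
\begin{itemize}
\item[(i)] $\Sigma_i\preceq CD$, and the variables $e_i^\top D^{-1}e_i$ are uniformly integrable over $i$ and $n$;
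\item[(ii)] with probability tending to one, $H_m\succeq cD$ for all $m$;
\item[(iii)] $\alpha_i=\big(1+\frac1n\tr\Sigma_iH_0^{-1}\big)^{-1}+o(1)$, uniformly in $i$.
\end{itemize}
Then $u^\top(H_N^{-1}-H_0^{-1})u\to0$ in probability for deterministic vectors $u$ with $u^\top D^{-1}u=1$.
\end{lemma}

\begin{proof}
After a linear change of coordinates, $D=I$, and so $\norm{A_i}\le C$. Let $T$ be the first $m$ with $H_m\not\succeq cI$, or $N$ if there is none. Let $\E_{m-1}$ denote expectation given the first $m-1$ pairs. These pairs determine the event $\{m\le T\}$ and the matrix
\[
Q_m=(H_{m-1}-\alpha_mA_m/n)^{-1}\ \text{ if }m\le T,\qquad Q_m=0\ \text{ otherwise}.
\]
For large $n$ we have $0\preceq Q_m\preceq(2/c)I$. Put
\[
W_m=H_{\min(m,T)}^{-1},\qquad d_m=\sup_{\norm u=1}\E\,|u^\top(W_m-W_0)u| .
\]
By (ii), it suffices to show that $d_N\to0$. All estimates below are uniform in $m$ and $u$.

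On $\{m\le T\}$, the matrices $H_m$ and $H_{m-1}$ equal $Q_m^{-1}$ plus $v_mv_m^\top/n$ and $\alpha_mA_m/n$, respectively. Invert the first by the Sherman--Morrison formula and the second by a first-order expansion. With $X_m=(u^\top Q_mv_m)^2$ and $\widehat\alpha_m=(1+v_m^\top Q_mv_m/n)^{-1}$, this gives
\begin{equation}\label{step}
u^\top(W_m-W_{m-1})u=\frac{\alpha_m}n(\E_{m-1}X_m-X_m)+\frac1n(\alpha_m-\widehat\alpha_m)X_m+O(n^{-2}).
\end{equation}
The identity is trivial on $\{m>T\}$. By (i), $\E_{m-1}X_m\le C$ and the $X_m$ are uniformly integrable. Hence $\E[X_m;X_m>n^{1/4}]=o(1)$.

The first terms on the right of \eqref{step} are martingale differences. Truncate $X_m$ at $n^{1/4}$ and use orthogonality. Every partial sum of these terms then has $L^1$ norm at most $n^{1/4}\sqrt N/n+o(1)=o(1)$.

For the second terms, let $Y_m=\frac1n|v_m^\top Q_mv_m-\tr\Sigma_mQ_m|$. Given the past, $\zeta_m^\top Q_m\zeta_m$ has mean $\tr\Sigma_mQ_m$ and variance $2\tr[(\Sigma_mQ_m)^2]=O(n)$. The terms of $v_m^\top Q_mv_m$ that contain $e_m$ are $O(\sqrt n)$ in $L^1$, by Cauchy--Schwarz. Thus $\E Y_m=O(n^{-1/2})$, and the same truncation gives $\E[X_m\min(1,Y_m)]=o(1)$. On $\{m\le T\}$ we have $\norm{Q_m-W_{m-1}}=O(1/n)$, so (iii) yields
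\[
|\alpha_m-\widehat\alpha_m|\le\min(1,Y_m)+\tfrac1n\big|\tr\Sigma_m(W_{m-1}-W_0)\big|+o(1).
\]
The middle term is determined by the past. Expanding it in an eigenbasis of $\Sigma_m$ shows that its mean is at most $Cd_{m-1}$. Therefore $\E[|\alpha_m-\widehat\alpha_m|X_m]\le Cd_{m-1}+o(1)$. Summing \eqref{step}, we obtain
\[
d_m\le o(1)+\frac Cn\sum_{j<m}d_j ,\qquad\text{and hence}\qquad d_N\le o(1)\,(1+C/n)^N\to0. \qedhere
\]
\end{proof}

\subsection{Asymptotic Analysis of the Noisy Formulation}
\subsubsection{Two Groups of Independent Samples}
Condition on $(F,\xi)$. For each $i$, the $\ell$ vectors $\hmu F^\top z_{ij}+\mu_3p_{ij}$ are independent with law $\mathcal N(0,R)$. Apply to the index $j$ an orthogonal matrix whose first row is $\ell^{-1/2}(1,\dots,1)$. This preserves their joint law and the sum of squared residuals. It also moves everything that does not depend on $j$ into the first residual. Twice the cost of the Gaussian formulation therefore equals
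\[
L(w)=\frac1n\sum_{i=1}^{N}(y_i-x_i^\top w)^2+\lambda\norm w^2,\qquad N=\ell n,
\]
where the pairs $(x_i,y_i)$ are independent and form two groups, of sizes $\rho_1n$ and $\rho_2n$:
\begin{equation}\label{groups}
\begin{aligned}
i\le n:&\quad x_i\sim\mathcal N(\mu_0\one,c_1(M)),\quad \E y_i^2=\gamma_1,\quad\E[y_ix_i]=\gamma_3\mu_0\one+\gamma_2\tmu F^\top\xi;\\
i>n:&\quad x_i\sim\mathcal N(0,c_2(M)),\quad y_i=0 .
\end{aligned}
\end{equation}
Let $(x,y)$ denote a sample from the first group, and let $\widehat\E$ denote the empirical average over $i\le\lceil n/2\rceil$. The next bound handles the large mean $\mu_0\one$ and any outlying eigenvalues of $M$. It is proved in Section \ref{app1}.

\begin{lemma}[Lower Bound]\label{lower}
With probability tending to one, $\E(x^\top w)^2\le C\big(\widehat\E(x^\top w)^2+\norm w^2\big)$ for all $w$.
\end{lemma}

\subsubsection{The Scalar Problem as a Lagrangian}
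Since $M$ has rank at most $p$, we have $\delta\,\mathbb P_\kappa(\kappa>0)\le1$. So there is a probability law, with expectation $\E'$, that agrees with $\delta\,\mathbb P_\kappa$ on $(0,\infty)$ and has its remaining mass at $0$. In particular, $\omega_1\tmu^2\chi=\E'[\omega_1\tmu^2\kappa/g]<1$, and $T_2$ is well defined. The definitions of $T_2$ and $q$ can be rewritten as
\begin{equation}\label{ids}
1/T_2+\omega_1\tmu^2T_1^2=T_1^2/\chi,\qquad T_1q=\omega_1\tmu\gamma_2\chi .
\end{equation}
Put $\nu_r=t_r^2/\ell$ and $\gamma=\gamma_1-(\mu_0\vartheta^\star)^2$. Bessel's inequality gives $\gamma\ge\gamma_2^2>0$. Substituting \eqref{ids} into $\Psi$, we find
\begin{equation}\label{lagr}
2\Psi=\mathcal V(\omega)+\sum_r\frac{t_r\tau_r-t_r^2}\ell-\eta T_3=\mathcal V(\omega)+\sum_r\nu_rf_r(\omega),
\end{equation}
the last form being valid when all $t_r>0$. Here
\[
\mathcal V(\omega)=\omega_1\gamma-(\omega_1\tmu\gamma_2)^2\chi,\qquad f_r(\omega)=\frac1{\omega_r}-1-\eta\,\E_\kappa\Big[\frac{c_r}g\Big].
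\]
The constraints $f_r=0$ will be condition (iii) of Lemma \ref{swap}, and $\mathcal V$ will be the optimal cost after the replacement.

\begin{lemma}[Saddle Point]\label{saddle}
The system $f(\omega)=0$ has a positive root. At any such root, the Jacobian of $f$ is invertible, and there are $\nu_r>0$ with $\nabla\mathcal V+\sum_r\nu_r\nabla f_r=0$. The corresponding point $(t,\tau)$ is the unique solution of \eqref{scalar}, and $2C^\star=\mathcal V(\omega)$.
\end{lemma}

\begin{proof}
The map $\omega\mapsto\big((1+\eta\E_\kappa[c_r/g])^{-1}\big)_r$ sends the closed unit cube continuously into itself and has positive values. Brouwer's theorem gives a root. At a root, $-\omega_s\omega_r\partial_sf_r=(I-K)_{sr}$, where
\[
K_{sr}=\eta\rho_s\omega_s\omega_r\E_\kappa[c_sc_r/g^2]\ge0,\qquad\sum_sK_{sr}\le\eta\omega_r\E_\kappa[c_r/g]=1-\omega_r<1 .
\]
Thus $I-K$ has the inverse $I+K+K^2+\cdots$, and the multipliers are given by $(\nu_r/\omega_r)_r=(I-K)^{-1}(\omega_s\partial_s\mathcal V)_s$. To see that they are positive, put $B=g-\omega_1\tmu^2\kappa$ and write
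\begin{equation}\label{harm}
\mathcal V=\omega_1(\gamma-\gamma_2^2)+\gamma_2^2\,\E'\Big[\Big(\frac1{\omega_1}+\frac{\tmu^2\kappa}B\Big)^{-1}\Big].
\end{equation}
Since $B$ is nondecreasing in $\omega$, we have $\partial_1\mathcal V>0$ and $\partial_2\mathcal V\ge0$. By Assumption \ref{a:act}, $\tmu^2+\hmu^2+\mu_2^2+\mu_3^2=\operatorname{Var}\sigma_1>0$. Hence $\rho_rc_r>0$ on $\{\kappa>0\}$ for every index $r$ that has not been deleted. So $K_{21}>0$ if the index $2$ is present, and all $\nu_r$ are positive.

By \eqref{lagr}, $t_r^\star=\sqrt{\ell\nu_r}$ and $\tau_r^\star=t_r^\star/\omega_r$ form a critical point of $\Psi$, with value $\mathcal V(\omega)/2$. We now use the first form in \eqref{lagr}. It is strictly concave in $t$, because $t_r^2/g$ is a square divided by a positive affine function and is therefore convex.

For the dependence on $\tau$ at $t=t^\star$, recall that for positive $s_j$,
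\[
\Big(\sum_j1/s_j\Big)^{-1}=\min\Big\{\sum_js_jb_j^2:\ \sum_jb_j=1\Big\},
\]
with the unique minimizer $b_j\propto1/s_j$. Hence $(\lambda+\sum_ru_r/\tau_r)^{-1}$ is concave in $\tau$ for $u_r\ge0$. It is strictly concave if all $u_r>0$, since distinct $\tau$ then have distinct minimizers. Applied to $1/B$, this shows that \eqref{harm} is convex in $\tau$, as the reciprocal of a positive concave function is convex. Applied to $1/g$, it shows that $-T_3$ is strictly convex. Therefore
\[
\Psi(t,\tau^\star)<\Psi(t^\star,\tau^\star)<\Psi(t^\star,\tau)\qquad\text{for }t\ne t^\star,\ \tau\ne\tau^\star,
\]
which proves the last assertion.
\end{proof}

\subsubsection{Limit of the Optimal Cost}
The errors depend on $\hw$ through the optimal cost and four statistics. We add these statistics to the cost. For $\eps\in\R^4$, let
\[
\mathcal O(w)=\big(\norm w^2,\ \tmu^2\norm{Fw}^2,\ 2\tmu\xi^\top Fw,\ 2\mu_0\one^\top w\big),\qquad\Phi_p(\eps)=\inf_w\ \{L(w)+\eps\cdot\mathcal O(w)\}.
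\]
Extend $\chi$ and $f_r$ to $\eps\neq0$ by adding $\eps_1+\eps_2\tmu^2\kappa$ to $g$. Extend $\mathcal V$ by
\[
\mathcal V(\omega,\eps)=\omega_1(\gamma_1-\pi_0^2)-\pi_1^2\tmu^2\chi,\qquad \pi_1=\omega_1\gamma_2-\eps_3,\qquad\pi_0=\begin{cases}\gamma_3-\eps_4/\omega_1,&\mu_0\ne0,\\0,&\mu_0=0.\end{cases}
\]
These functions are smooth for small $\eps$, because $\mathbb P_\kappa$ has compact support. By the implicit function theorem, the root in Lemma \ref{saddle} extends to a smooth solution $\omega(\eps)$ of $f(\omega,\eps)=0$.

\begin{lemma}[Optimal Cost]\label{cost}
For every sufficiently small $\eps$, $\Phi_p(\eps)\to\phi(\eps):=\mathcal V(\omega(\eps),\eps)$ in probability.
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume that Assumption \ref{a:F}(b) holds almost surely. Write $\omega=\omega(\eps)$ and $G=g(M)$. For small $\eps$ we have $g\ge c(1+c_1)$ on $[0,\infty)$. Hence $1/g$, $c_r/g$ and $\tmu^2\kappa/g$ are bounded and continuous there.

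We apply Lemma \ref{swap}, given $(F,\xi)$, to $v_i=(-x_i,y_i)\in\R^{k+1}$, with $\alpha_i=\omega_r$ in group $r$. For $\theta=(w,s)$, define $P$ and $D$ by
\begin{align*}
\theta^\top P\theta&=s^2+(\lambda+\eps_1)\norm w^2+\eps_2\tmu^2\norm{Fw}^2+2s(\eps_3\tmu\xi^\top Fw+\eps_4\mu_0\one^\top w),\\
\theta^\top D\theta&=s^2+\norm w^2+\E(x^\top w)^2=s^2+\norm w^2+(\mu_0\one^\top w)^2+w^\top c_1(M)w .
\end{align*}

For (i), take $e_i=(-\mu_0\one,y_i)$ in the first group and $e_i=0$ in the second. Then $e_i^\top D^{-1}e_i\le1+y_i^2$ and $\Sigma_i=\diag(c_r(M),0)\preceq D$.

For (ii), observe that each $H_m$ contains either the first $\lceil n/2\rceil$ samples or at least $n/2$ means from the first group. So, for $\widetilde\E=\widehat\E$ or $\widetilde\E=\E$,
\[
\theta^\top H_m\theta\ge s^2+\lambda\norm w^2+\tfrac{\omega_1}2\widetilde\E(sy-x^\top w)^2-C\norm\eps\,\theta^\top D\theta .
\]
We have $(x^\top w)^2\le2(sy-x^\top w)^2+2s^2y^2$, and $\widehat\E y^2\to\gamma_1$ in probability. By Lemma \ref{lower}, the first three terms on the right therefore dominate a fixed multiple of $\theta^\top D\theta$, with probability tending to one. This gives (ii) for small $\eps$.

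For (iii), note that $H_0-\diag(G,1)$ has rank at most three. The matrices $\Sigma_i^{1/2}H_0^{-1}\Sigma_i^{1/2}$ and $\diag(c_r(M)G^{-1},0)$ thus differ by rank at most three, and both have bounded norm. It follows that $\frac1n\tr\Sigma_iH_0^{-1}\to\eta\E_\kappa[c_r/g]=1/\omega_r-1$.

Now let $u$ be the last coordinate vector. For $H\succ0$, the minimum of $\theta^\top H\theta$ subject to $s=1$ is $1/(u^\top H^{-1}u)$. Lemma \ref{swap} therefore gives $(1+\Phi_p)^{-1}-(1+\overline\Phi_p)^{-1}\to0$ in probability, where $1+\overline\Phi_p\ge c$ and, by \eqref{groups},
\begin{equation}\label{pop}
\overline\Phi_p=\omega_1(\gamma_1-\pi_0^2)+\min_w\big\{w^\top Gw-2\pi_1\tmu\xi^\top Fw+\omega_1(\mu_0\one^\top w-\pi_0)^2\big\}.
\end{equation}
It remains to show that $\overline\Phi_p\to\phi(\eps)$.

Without its last term, the expression in braces is minimized at $w_0=\pi_1\tmu G^{-1}F^\top\xi$, with value $-\pi_1^2\tmu^2\xi^\top FG^{-1}F^\top\xi$. Given $(S,V)$, this is a bounded quadratic form in the uniform unit vector $U^\top\xi$. Its variance is $O(1/p)$, and its mean is $-\pi_1^2\tmu^2\tr(MG^{-1})/p\to-\pi_1^2\tmu^2\chi$. Likewise, $(\one^\top w_0)^2$ has conditional mean $\pi_1^2\tmu^2\one^\top MG^{-2}\one/p=O(1)$.

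The last term in \eqref{pop} is nonnegative, and it vanishes if $\mu_0=0$. Otherwise it vanishes at $w_0+b\one/k$, where $b=\pi_0/\mu_0-\one^\top w_0$ is bounded in probability. This shift increases the other terms by
\[
b^2\,\one^\top G\one/k^2\le Cb^2(k+\norm{F\one}^2)/k^2,
\]
which tends to zero in probability by Assumption \ref{a:F}(d). Hence $\overline\Phi_p\to\phi(\eps)$.
\end{proof}

\subsubsection{The Training and Generalization Errors}
We have $\Phi_p(\eps)\le\Phi_p(0)+\eps\cdot\mathcal O(\hw)$. Take $\eps$ along each coordinate axis with both signs, let $p\to\infty$, and then let $\eps\to0$. Lemma \ref{cost} gives $\mathcal O(\hw)\to\nabla\phi(0)$ in probability.

Along $\omega(\eps)$ we have $\phi=\mathcal V+\sum_r\nu_rf_r$, with the multipliers of Lemma \ref{saddle}. At $\eps=0$ the right side is stationary in $\omega$, so we may differentiate it with $\omega$ held fixed. Put $\psi(\kappa)=\delta(\omega_1\tmu\gamma_2)^2\kappa+\eta\sum_r\nu_rc_r(\kappa)$. Using \eqref{ids} for the third entry, we obtain
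\begin{equation}\label{over}
\mathcal O(\hw)\to\nabla\phi(0)=\big(\E_\kappa[\psi/g^2],\ \tmu^2\E_\kappa[\kappa\psi/g^2],\ 2\tmu T_1q^\star,\ 2\mu_0\vartheta^\star\big).
\end{equation}
The two expectations are the constants of the theorem. First, by \eqref{ids},
\[
r^\star=-(T_1q^\star/\chi)^2\,\partial_\lambda\chi-\eta\,\partial_\lambda T_3=\E_\kappa[\psi/g^2].
\]
Second, when $\tmu\ne0$, the definition of $\beta^\star$ and \eqref{ids} give
\[
(V_1+V_3)\beta^\star+(V_2+V_4+\lambda)r^\star=(T_1q^\star)^2/\chi+\eta T_3=\E_\kappa[\psi/g].
\]
Since $g=(V_1+V_3)\kappa+V_2+V_4+\lambda$, it follows that $\beta^\star=\E_\kappa[\kappa\psi/g^2]$.

For part (a), we now have
\[
\mathcal E^G_{\rm train}=\tfrac12\Phi_p(0)-\tfrac\lambda2\norm\hw^2\to C^\star-\tfrac\lambda2r^\star .
\]
For part (b), the arguments of $\varphi$ and $\widehat\varphi$ in \eqref{gtest} have the joint law of $Z_1$ and $m_0+m_1Z_1+m_2Z_2$, where $m_2\ge0$ and
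\[
m_0=\mu_{0s}\one^\top\hw,\qquad m_1=\mu_{1s}\xi^\top F\hw,\qquad m_1^2+m_2^2=\mu_{1s}^2\norm{F\hw}^2+\mu_{2s}^2\norm\hw^2 .
\]
By \eqref{over}, their covariance converges to the stated one. Also $m_0\to\mu_{0s}\vartheta^\star$ if $\mu_0\ne0$ or $\mu_{0s}=0$.

The limit of $m_1$ is nonzero by \eqref{ids}, so $g_2$ has a density. Along any deterministic sequence $(m_0,m_1,m_2)$ with this limit, Assumption \ref{a:gen} shows that $\widehat\varphi(m_0+m_1Z_1+m_2Z_2)$ converges almost surely and is bounded in $L^4$. It therefore converges in $L^2$. Thus \eqref{gtest} is continuous in $(m_0,m_1,m_2)$ at the limit point, and $\mathcal E^G_{\rm test}$ converges to the stated value. The cGEC transfers both limits to \eqref{noisy}, which proves Theorem \ref{main}. \hfill$\square$

\subsection{Large Number of Noise Injections}
The functions $f$ and $\mathcal V$ depend on $\ell$ only through $c_1$, $c_2$ and $\rho_2c_2$, which are affine in $1/\ell$. They therefore extend smoothly to $1/\ell=0$. There $c_2=0$ and $(\rho_2c_2)(M)=R$, and the equation $f_2=0$ reads $\omega_2=1$. The proofs that a root exists and that the Jacobian is invertible are unchanged. Hence $\phi$ is smooth in $(\eps,1/\ell)$ near the origin.

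Consider the Gaussian version of \eqref{limiting}. It consists of the first group in \eqref{groups} with $1/\ell=0$, together with the deterministic term $w^\top Rw$. Include this term in $P$ and take $N=n$. The proof of Lemma \ref{cost} then shows that its perturbed cost converges to $\phi$ at $1/\ell=0$.

For both formulations, the limiting errors are the same functions of $\phi(0)$ and $\nabla_\eps\phi(0)$. These functions are continuous by the preceding argument, since $\omega_1\tmu\gamma_2\chi$ is still nonzero at $1/\ell=0$ in the setting of part (b). Letting $\ell\to\infty$ proves Theorem \ref{reg}. \hfill$\square$

\section{Conclusion}\label{sec:con}
After a rotation, the Gaussian model of noise injection is a ridge regression with two groups of independent samples. Each sample can be exchanged for a multiple of its second moment, and the scalar problem of \cite{DL} is the Lagrangian of the equations for the two multiples. The argument relies on the loss being quadratic. It does not address the cGEC, which remains a hypothesis exactly as in \cite{DL}.

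\section{Appendix: Additional Technical Details}\label{sec:app}
\subsection{Proof of Lemma \ref{lower}: Lower Bound}\label{app1}
We use \cite[Theorem 5.39]{Vershynin}. Suppose that an $m\times d$ matrix has independent sub-Gaussian rows, each with second moment matrix $I$. Then, with probability at least $1-2e^{-ct^2}$, it multiplies the norm of every vector by a factor between $\sqrt m-C\sqrt d-t$ and $\sqrt m+C\sqrt d+t$. The constants depend only on the sub-Gaussian norm of the rows.

Write $x=\mu_0\one+c_1(M)^{1/2}z$ with $z$ standard Gaussian. Let $\Pi$ be the spectral projection of $M$ on $(\zeta_{\max}+1,\infty)$, which has rank $o(n)$. Split $x^\top w=X+Y$, where
\[
X=\mu_0\one^\top w+z^\top\Pi\,c_1(M)^{1/2}w,\qquad Y=z^\top(I-\Pi)\,c_1(M)^{1/2}w .
\]
Then $\E[XY]=0$ and $\E Y^2\le C\norm w^2$. Apply the quoted bound with $t=n^{1/4}$, first to the rows $(1,\Pi z_i)$, viewed in a space of dimension $o(n)$, and then to the rows $z_i$. With probability tending to one, $\E X^2\le2\widehat\E X^2$ and $\widehat\E Y^2\le C\norm w^2$ for all $w$. On this event,
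\[
\E(x^\top w)^2\le2\widehat\E X^2+\E Y^2\le4\widehat\E(x^\top w)^2+4\widehat\E Y^2+\E Y^2\le4\widehat\E(x^\top w)^2+C\norm w^2 .
\]
This proves the lemma. \hfill$\square$

\subsection{The Excluded Case}\label{app2}
Let $\Delta>0$, let $\varphi$ and $\widehat\varphi$ be the identity, and let $F$ have independent $\mathcal N(0,1/p)$ entries. Take
\[
\sigma(s)=\sin s+\cos s-e^{-(1+\Delta^2)/2}.
\]
Assumptions 1--5 hold, with $\tmu\ne0$ and $\mu_0=0\ne\mu_{0s}$. Since $\mu_0=0$, the law of $\hw$ is invariant under rotations of $\R^k$. By \eqref{over}, $\norm\hw^2\to r^\star>0$. Hence $\one^\top\hw$ converges in law to $\mathcal N(0,r^\star)$, and not to $\vartheta^\star=0$.

The error $\mathcal E^G_{\rm test}$ equals the value in Theorem \ref{main}(b), plus $\mu_{0s}^2(\one^\top\hw)^2$, plus a term that vanishes in probability. It therefore has no deterministic limit. Under the cGEC, neither does $\mathcal E_{\rm test}$.

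\begin{thebibliography}{99}
\bibitem{bishop} C. M. Bishop, ``Training with noise is equivalent to Tikhonov regularization,'' \emph{Neural Computation}, vol. 7, 1995.
\bibitem{DL} O. Dhifallah and Y. M. Lu, ``On the inherent regularization effects of noise injection during training,'' arXiv:2102.07379, 2021.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.
\bibitem{ABGVH} D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, ``A novel Gaussian min-max theorem and its applications,'' arXiv:2402.07356, 2024.
\bibitem{MHA} M. E. Mallory, K. H. Huang, and M. Austern, ``Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation,'' arXiv:2502.15752, 2025.
\bibitem{HLNV} W. Hachem, P. Loubaton, J. Najim, and P. Vallet, ``On bilinear forms based on the resolvent of large random matrices,'' arXiv:1004.3848, 2010.
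\bibitem{LC} C. Louart and R. Couillet, ``Concentration of measure and large random matrices with an application to sample covariance matrices,'' arXiv:1805.08295, 2018.
\bibitem{Chouard} C. Chouard, ``Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure,'' arXiv:2211.13044, 2022.
\bibitem{Louart} C. Louart, ``Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control,'' arXiv:2109.02644.
\bibitem{MDH} L. Morisset, A. Durmus, and A. Hardy, ``Characterizing the generalization error of random feature regression with arbitrary data-augmentation,'' arXiv:2605.10290, 2026.
\bibitem{Chatterjee} S. Chatterjee, ``A generalization of the Lindeberg principle,'' \emph{Ann. Probab.}, vol. 34, 2006.
\bibitem{MP} V. A. Mar\v cenko and L. A. Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \emph{Math. USSR-Sbornik}, vol. 1, 1967.
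\bibitem{vSW} P. von Soosten and S. Warzel, ``Random characteristics for Wigner matrices,'' arXiv:1906.10677, 2019.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{Yaskov} P. Yaskov, ``A short proof of the Marchenko--Pastur theorem,'' arXiv:1506.04922, 2015.
\bibitem{HL} H. Hu and Y. M. Lu, ``Universality laws for high-dimensional learning with random features,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{Goldt} S. Goldt, M. M\'ezard, F. Krzakala, and L. Zdeborov\'a, ``Modelling the influence of data structure on learning in neural networks: The hidden manifold model,'' arXiv:1909.11500, 2019.
\bibitem{Vershynin} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012.
\end{thebibliography}

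\end{document}
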